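# Experimental Design for the Archetype Discovery Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A researcher must summarize the effects of a policy in $n$ covariate cells by $K$ groups, the *archetype sets*, and can collect $T=nI$ observations in $r$ waves. We ask how these observations should be allocated. If the $K$-th archetype lowers the oracle loss by at least $\lambda$, we show that the minimax regret over all designs and all reports is of order
$$\frac1I\,(1+\lambda I)^{-(1-2^{1-r})}+\frac1{\sqrt T}.$$
The upper and lower bounds match uniformly in $r$, and no smoothness, sparsity, or margin condition is imposed. With many cells, additional waves lower the regret from $I^{-1}$ to $I^{-3/2}$, then to $I^{-7/4}$, and eventually to $I^{-2}$. By contrast, no design estimates the effects themselves with worst-case squared error of smaller order than $I^{-1}$. For priors with a positive continuous density, we also find the exact asymptotic average regret and a design that attains it: each wave is twice as large as the previous one, and it samples a cell in proportion to a power of its posterior density at the nearest boundary between archetypes.

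## 1 Introduction

A researcher has been asked to tell a policymaker how the effect $\phi(x)$ of a policy varies across a large number of covariate cells. The answer must be short: $K$ groups of cells, and one number for each group. The experiment has not yet been run. The researcher decides how many observations to collect in each cell, and may look at the results of one wave before planning the next. Does the brevity of the final report save any data? If so, where should the data be collected?

Breza, Chandrasekhar, and Viviano (2026) call the search for such groups *archetype discovery*. Montiel Olea, Velez, Xu, Yu, and Zhang (2026) show that the best report under squared loss comes from weighted $K$-means clustering of the effects, a variant of the sorted group average treatment effects of Chernozhukov, Demirer, Duflo, and Fernández-Val (2025). When each of $n$ effects is estimated with precision $I$, they bound the regret of clustering the estimates by a multiple of $\sqrt{(\log n)/I}$. Both papers stress the importance of identifying the cells in which more data should be collected, but neither optimizes over experimental designs. In this paper the design is part of the decision problem.

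Our first result, Theorem 1, concerns the numbers in the report. A single, deliberately unbalanced wave of $T$ observations delivers archetype values whose excess loss is of order $T^{-1/2}$. It also estimates the oracle loss at this rate, simultaneously for every $K$. The number of cells plays no role, and may exceed $T$.

Our second and main result, Theorem 2, concerns the full report, including the membership of each cell. It gives the minimax regret for every number of waves. Suppose that the reduction in oracle loss due to the $K$-th archetype is bounded away from zero. Then the sample size that is necessary and sufficient for regret $\varepsilon$ is of order
$$n\,\varepsilon^{-1/(2-2^{1-r})}+\varepsilon^{-2}.$$
The cost per cell is $\varepsilon^{-1}$ with one wave, $\varepsilon^{-2/3}$ with two, and $\varepsilon^{-1/2}$ with many. This differs from the estimation of an average effect, where a second wave improves a constant (Hahn, Hirano, and Karlan, 2011).

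The source of the gain deserves a comment. Adaptive sampling is known to help in classification when few units lie near the decision boundary (Castro and Nowak, 2008). Such *margin conditions* are normally assumed. They appear in the analysis of $K$-means by Levrard (2015), and in the work on clustering causal effects by Kim, Kim, and Kennedy (2026) and Ohnishi and Li (2026). In our problem the boundaries are chosen optimally, and the margin bound we need follows from that choice. If many cells were close to a boundary, a small translation of the report would improve it.

Our third result, Theorem 3, replaces the worst case by an average over a prior and determines the leading constant. The resulting design is an analogue of the Neyman allocation. With two waves, it spends one third of the budget evenly. It spends the rest in proportion to $\sqrt{\Delta}\exp(-Z^2/4)$, where $Z$ is a cell's $t$-statistic for the nearest boundary and $\Delta$ is the difference between the two archetype values on either side.

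Finally, Theorem 4 lets the researcher choose $K$ and pay a price for each archetype. The same rates then hold over all bounded effect functions.

Several ingredients come from earlier work. The estimator in Theorem 1 is the antithetic multilevel estimator of Bujok, Hambly, and Reisinger (2015) and Giles and Goda (2019). The latter obtain the parametric rate for one fixed decision problem under a margin assumption. We need a bound that is uniform over reports and has no such assumption. Once the boundaries are known, each cell poses the problem of testing the sign of a mean. Chernoff (1961) studies its sequential version, Hald and Keiding (1969, 1972) study multi-stage plans, and thresholding bandits treat many means at once (Locatelli, Gutzeit, and Carpentier, 2016; Ouhamma, Degenne, Gaillard, and Perchet, 2021). We do not claim the exponent $2-2^{1-r}$ as new for a single known threshold. It is also familiar from batched bandits (Perchet, Rigollet, Chassang, and Snowberg, 2016). Yang, Zhong, and Tan (2024) study adaptive clustering when the means are identical within groups, which we do not assume.

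Section 2 sets up the problem. Section 3 presents the main results, Section 4 gives an example, and Section 5 treats the choice of $K$. Appendix A contains the proofs, and Appendix B contains two auxiliary lemmas about a single cell.

## 2 Basic Framework

### 2.1 The archetype discovery problem

Let $\mathcal X$ be a finite set of cells with known weights $p(x)>0$ that sum to one, and let $\phi:\mathcal X\to[-1,1]$. The loss of a report $\bar\phi:\mathcal X\to\mathbb R$ and the oracle loss are
$$L(\bar\phi;\phi)\equiv\sum_x p(x)\big(\phi(x)-\bar\phi(x)\big)^2,\qquad V_K(\phi)\equiv\min_{|\bar\phi(\mathcal X)|\le K}L(\bar\phi;\phi).$$
By Theorem 1 of Montiel Olea et al. (2026), the minimum is attained by a report that pools level sets of $\phi$ and assigns to each pool its weighted mean. For $K\ge2$, the *value of the $K$-th archetype* is
$$\lambda_K(\phi)\equiv V_{K-1}(\phi)-V_K(\phi).$$
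A lower bound on $\lambda_K$ says that the last archetype is worth reporting. It does not require the effects to form separated clusters. For effects spread uniformly over $[-1,1]$, $\lambda_K$ is of order $K^{-3}$.

### 2.2 Experiments in waves

An observation from cell $x$ is $Y=\phi(x)+u$, where $\mathbb E\exp(tu)\le\exp(t^2/2)$ for all $t$. For instance, $Y$ may be the difference in outcomes within a randomized pair. The law of $u$ is unknown and may depend on $x$. Each observation is a new, independent draw from the law of its cell. Other bounds on the effects and the noise can be accommodated by rescaling.

An *$r$-wave procedure* chooses, at the start of each of $r$ waves, how many observations to collect in each cell. This choice may be randomized and may depend on all earlier data. The total may never exceed $T$. After the last wave, the procedure issues a report $\bar\phi$ with at most $K$ values. Its *regret* is $\mathbb E\,L(\bar\phi;\phi)-V_K(\phi)$. Taking $r=T$ allows fully sequential sampling.

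Throughout, we write
$$n\equiv 1/\min_xp(x),\qquad I\equiv T/n,\qquad \gamma_r\equiv2-2^{1-r}.$$
With equal weights, $n=|\mathcal X|$ and $I$ is the average sample size per cell. Note that $\gamma_0=0$ and $\gamma_{j+1}=1+\gamma_j/2$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

### 2.3 Two properties of nearly optimal reports

A *codebook* is a finite set $c=\{c_1<\dots<c_{|c|}\}\subset[-1,1]$. Its *gaps* are $\Delta_k=c_{k+1}-c_k$, and its *cuts* are $\tau_k=(c_k+c_{k+1})/2$. Let $q_c(y)$ be the element of $c$ nearest to $y$, with ties broken downward. Define
$$Q(c)\equiv L(q_c\circ\phi;\phi),\qquad \mathcal E(c)\equiv Q(c)-V_{|c|}(\phi).$$
Thus $Q(c)$ is the loss from using the values in $c$ when every cell is assigned correctly.

**Lemma 1.** *For every $\phi$ and every codebook $c$ with $|c|\ge2$:*

*(a) $\sum_k\Delta_k\,p\{x:|\phi(x)-\tau_k|\le t\}\le5\max\{t,\sqrt{\mathcal E(c)}\}$ for all $t>0$;*

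*(b) $\min_k\Delta_k\ge2\big(\sqrt{\lambda_{|c|}(\phi)}-\sqrt{\mathcal E(c)}\big)$.*

*Proof.* See Appendix A.1.

Part (a) is a quantitative form of the classical fact that the boundaries of an optimal quantizer carry no mass (Graf and Luschgy, 2000). It also applies to codebooks that are only nearly optimal, so it can be used with estimated ones.

## 3 Archetype Discovery when the Researcher Designs the Experiment

### 3.1 Learning the archetype values in one wave

The following *pilot* measures many cells roughly and a few cells precisely. Given a budget $T\ge64$, let $\bar\ell=\lfloor\log_2\sqrt T\rfloor$. At each level $\ell=0,\dots,\bar\ell$, draw
$$M_\ell=\lceil 2^{-9\ell/8}\,T/50\rceil$$
cells independently from $p$. For each draw, collect two new batches of $2^\ell$ observations. Denote the batch means by $Y'$ and $Y''$, and their average by $\bar Y$. The pilot uses at most $0.49T+4\sqrt T\le T$ observations, all in one wave.

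Let $F_c(y)=y^2-(y-q_c(y))^2$, and let $\mathbb P_\ell$ denote the average over the draws at level $\ell$. We estimate $Q(c)$ by
$$\widehat Q(c)=\mathbb P_0\big[Y'Y''-F_c(\bar Y)\big]+\sum_{\ell=1}^{\bar\ell}\mathbb P_\ell\Big[\tfrac12F_c(Y')+\tfrac12F_c(Y'')-F_c(\bar Y)\Big].$$
Fix an equally spaced grid of $\lceil 2T^{1/4}\rceil+1$ points on $[-1,1]$. Let $\hat c_K$ minimize $\widehat Q$ over codebooks with at most $K$ grid points, and set $\widehat V_K=\widehat Q(\hat c_K)$.

**Theorem 1 (Archetype values and oracle loss).** *For every $\mathcal X$, $p$, $\phi$, and $T\ge64$,*
$$\mathbb E\Big[\sup_{K\ge1}\Big\{Q(\hat c_K)-V_K(\phi)+\big|\widehat V_K-V_K(\phi)\big|\Big\}\Big]\le\frac{C}{\sqrt T}.$$

*Proof.* See Appendix A.2.

By identity (4) in the appendix, $\widehat Q(c)$ is a function of $c_1$ plus a sum of terms that each involve two consecutive elements of $c$. Once these terms are tabulated, dynamic programming finds $\hat c_K$ in $O(K\sqrt T)$ operations.

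### 3.2 Minimax regret with $r$ waves

It remains to assign the cells to the archetypes. Let $d(y)$ be the distance from $y$ to the nearest cut of a given codebook, and let $\omega(z)=(1+|z|)^{-3/2}$. Given tolerances $t_1\ge t_2\ge\dots$, consider the rule that collects
$$\big\lceil t_{j+1}^{-2}\,\omega_j(x)\big\rceil,\qquad\text{where }\omega_j(x)\equiv\omega\big(d(\bar Y_j(x))/t_j\big),\tag{1}$$
observations from cell $x$ in wave $j+1$. Here $\bar Y_j(x)$ is the mean of the cell's observations from wave $j$ alone.

Our procedure uses a universal constant $A\ge2$, fixed in the proof. If $I<256$, it reports zero. Otherwise it works as follows.

1. In the first wave, run the pilot with budget $T/4$ and set $\hat c=\hat c_K$. Separately, collect $\lceil I/8\rceil$ observations in every cell, with mean $\bar Y_1(x)$. If $\hat c$ has only one element, report it.
2. Let $\hat\Delta$ be the smallest gap of $\hat c$, and let $\hat u=\hat\Delta^2I/(16A)$. Set $R=1$ if $\hat u\le1$ or $I>n$. Otherwise set $R=\min\{r,\lceil\log_2\log_2I\rceil\}$. Define $t_j=2^{R-j}\hat\Delta\,\hat u^{-\gamma_j/2}$ for $j\le R$.
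3. After wave $j<R$, stop if $\sum_x\omega_j(x)>Ant_j/\hat\Delta$. Otherwise run wave $j+1$ according to (1).
4. Report $q_{\hat c}(\bar Y_J(x))$, where $J\le R$ is the last wave that was run.

For $\lambda\ge0$, define
$$\mathcal R_r(\lambda)\equiv\frac1I\,(1+\lambda I)^{-(1-2^{1-r})}+\frac1{\sqrt T}.$$

**Theorem 2 (Minimax regret).** *Let $K\ge2$, $r\ge1$, and $T\ge n$.*

*(a) The procedure above uses at most $r$ waves and $T$ observations. For every $p$ and $\phi$, its regret is at most $C\,\mathcal R_r(\lambda_K(\phi))$.*

*(b) Suppose that the weights are equal, the errors are standard normal, $n\ge108K^2$, and $0\le\lambda\le2^{-10}K^{-3}$. Then every $r$-wave procedure has regret at least $\mathcal R_r(\lambda)/C_K$ at some $\phi$ with $\lambda_K(\phi)\ge\lambda$. The constant $C_K$ depends only on $K$.*

*Proof.* See Appendix A.3.

The procedure does not use $\lambda$, so it attains the minimax rate for all these values of $\lambda$ at once. The first term of $\mathcal R_r$ is the cost of assigning cells to the wrong archetype. The second is the cost of choosing between different partitions whose losses are almost tied, and adaptivity does not reduce its order.

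For fixed $n$, the second term gives the lower bound of order $I^{-1/2}$ suggested by Montiel Olea et al. (2026). For fixed $\lambda>0$ and $n\ge I^3$, the first term dominates and the minimax regret is of order $I^{-\gamma_r}$. In that case $\log_2\log_2I-O(1)$ waves are necessary and sufficient to match the rate of fully sequential sampling. If $\lambda\le1/I$, one wave already attains the best possible rate.

**Remark 1 (Summarizing is easier than estimating).** With equal weights and standard normal errors, draw the effects independently and uniformly from $\{-\delta,\delta\}$, where $\delta=1/(4\sqrt I)$. Under any design, the Kullback–Leibler divergence caused by flipping one effect is on average at most $2\delta^2I=1/8$. By Pinsker's inequality, an expected fraction of at least $3/8$ of the signs is misjudged. Hence no design estimates $\phi$ with worst-case loss of smaller order than $I^{-1}$. Nor can any design decide which cells to treat with worst-case welfare regret of smaller order than $I^{-1/2}$. The same argument applies if half of the cells are held at fixed values that keep $\lambda_K$ away from zero. The gain in Theorem 2 therefore comes from the fact that only a summary is required.

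### 3.3 The design that minimizes average regret

Suppose now that the weights are equal, the errors are standard normal, and the effects are independent draws from a known prior $G$ on $[-1,1]$. Let $\mathcal B_r(n,I)$ be the smallest average regret of an $r$-wave procedure with budget $nI$. Let $\mathcal C(G)$ be the set of $K$-element codebooks that minimize $\int(\theta-q_c(\theta))^2\,dG(\theta)$.

Write $\psi$ and $\Psi$ for the standard normal density and distribution function. For $i\ge0$ and $1\le j\le r$, define
$$b_i=\frac1{3\cdot2^i-2},\qquad a_i=\frac1{1+b_i},\qquad \alpha_i=2^ib_i,\qquad m_j^*=\frac{2^{j-1}}{2^r-1},$$
and
$$\kappa_r=\prod_{j=1}^r(m_j^*)^{-2^{j-r}}\ \prod_{i=0}^{r-2}\Big(\int\psi^{a_i}\Big)^{3-2^{-i}},\qquad\text{where }\int\psi^a=\frac{(2\pi)^{(1-a)/2}}{\sqrt a}.$$

**Theorem 3 (Exact average regret).** *Fix $K\ge2$ and $r\ge1$, and let $\alpha=\alpha_{r-1}$. Suppose that $G$ has a density $g$ that is continuous and positive on $[-1,1]$. Then*
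$$\lim_{I\to\infty}\ \limsup_{n\to\infty}\ I^{\gamma_r}\mathcal B_r(n,I)=\Gamma_r(G)\equiv\kappa_r\min_{c\in\mathcal C(G)}\Big(\sum_{k=1}^{K-1}g(\tau_k)\,\Delta_k^{\alpha}\Big)^{1/\alpha}.$$
*The same holds with $\liminf$ in place of $\limsup$.*

*Proof.* See Appendix A.4.

The design that attains $\Gamma_r(G)$ uses a minimizing codebook and gives wave $j$ the share $m_j^*$ of the budget. The first wave is balanced, and it matches each cell with its nearest cut $\tau_k$. Suppose that a cell received $N$ observations in wave $j-1$, with $t$-statistic $Z=\sqrt N(\bar Y_{j-1}-\tau_k)$. Its sample size in wave $j$ is proportional to
$$\big\{\Delta_k^{\alpha_i}\,\sqrt N\,\psi(Z)\big\}^{a_i},\qquad i=r-j.\tag{2}$$
The proof adds a safeguard, which uses a vanishing share of the budget, for cells with extreme $t$-statistics.

The factor $\sqrt N\psi(Z)$ is the posterior density of the cell's effect at the cut, computed from the previous wave and a flat prior. Counting backward from the last wave, the powers $a_i$ are $1/2,\,4/5,\,10/11,\dots$. Neither these powers nor the shares $m_j^*$ depend on $G$ or $K$.

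**Remark 2 (Where to collect more data).** In the examples of Montiel Olea et al. (2026), a researcher who may admit ignorance does so first for the most extreme effects. Rule (2) shows that, if the purpose of further data is to improve the archetypes, the data should instead go to the cells near the boundaries between groups.

## 4 Illustrative Example

Let $G$ be uniform on $[-1,1]$. The optimal codebook has gaps $2/K$, so
$$\Gamma_r(G)=\kappa_r\,\frac2K\Big(\frac{K-1}2\Big)^{3-2^{2-r}}.$$
The first constants are $\kappa_1=1$, $\kappa_2=3\sqrt{6\pi}$, and $\kappa_3\approx55.9$. The table evaluates the leading term of the regret for $K=2$. Its entries come from the asymptotic formula and are not finite-sample guarantees.

| Waves | Budget shares | Leading term | $I$ at which it equals $10^{-4}$ |
|---|---|---|---|
| 1 | $1$ | $0.50\,I^{-1}$ | 5,000 |
| 2 | $1/3,\ 2/3$ | $3.26\,I^{-3/2}$ | 1,020 |
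| 3 | $1/7,\ 2/7,\ 4/7$ | $9.88\,I^{-7/4}$ | 715 |

## 5 Extension: Choosing the Number of Archetypes

Suppose that the researcher may report any number of archetypes, at a known price $\lambda$ for each. The loss becomes $L(\bar\phi;\phi)+\lambda|\bar\phi(\mathcal X)|$, and regret is measured against $\min_K\{V_K(\phi)+\lambda K\}$. We use the procedure of Section 3.2 with $\hat c=\hat c_{\hat K}$, where $\hat K$ minimizes $\widehat V_K+\lambda K$.

**Theorem 4 (A price for each archetype).** *Let $0<\lambda\le1/16$, $r\ge1$, and $T\ge n$. The procedure has regret at most $C\,\mathcal R_r(\lambda)$ at every $\phi:\mathcal X\to[-1,1]$. With equal weights and $n\ge432$, the minimax regret over all such $\phi$ is of order*
$$I^{-(2-2^{1-r})}+T^{-1/2},$$
*with constants that depend only on $\lambda$.*

*Proof.* See Appendix A.5.

## 6 Conclusion

We asked whether a short report on heterogeneous effects requires less data than a full one. With a single wave, the worst-case regret of the summary is at least of the order of the error in estimating every effect. With many cells and two or more waves, it is polynomially smaller. We found the minimax rate for each number of waves and, under a prior with a continuous density, the exact constant and an asymptotically optimal allocation.

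Several questions remain. We did not determine the sharp dependence of the minimax regret on $K$, and the constants in the procedure of Section 3.2 were chosen for ease of proof. We also assumed that the researcher can draw independent observations from any cell. Limits on the size of each cell, continuous covariates, and several outcomes would all be worth studying.

## References

Bartlett, P. L., T. Linder, and G. Lugosi (1998): "The minimax distortion redundancy in empirical quantizer design," *IEEE Transactions on Information Theory*, 44.

Breza, E., A. G. Chandrasekhar, and D. Viviano (2026): "Evidence aggregation with ignorance in mind: learning what we do (not) know for archetypes discovery," arXiv:2501.13355.

Bujok, K., B. M. Hambly, and C. Reisinger (2015): "Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives," *Methodology and Computing in Applied Probability*, 17.

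Castro, R. M., and R. D. Nowak (2008): "Minimax bounds for active learning," *IEEE Transactions on Information Theory*, 54.

Chernoff, H. (1961): "Sequential tests for the mean of a normal distribution," *Proceedings of the Fourth Berkeley Symposium*, 1.

Chernozhukov, V., M. Demirer, E. Duflo, and I. Fernández-Val (2025): "Generic machine learning inference on heterogeneous treatment effects in randomized experiments, with an application to immunization in India," *Econometrica*, 93.

Giles, M. B., and T. Goda (2019): "Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI," *Statistics and Computing*, 29.

Graf, S., and H. Luschgy (2000): *Foundations of Quantization for Probability Distributions*, Springer.

Hahn, J., K. Hirano, and D. Karlan (2011): "Adaptive experimental design using the propensity score," *Journal of Business & Economic Statistics*, 29.

Hald, A., and N. Keiding (1969, 1972): "Asymptotic properties of Bayesian decision rules for two terminal decisions and multiple sampling," I and II, *Journal of the Royal Statistical Society, Series B*, 31 and 34.

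Kim, K., J. Kim, and E. H. Kennedy (2026): "Causal K-means clustering," arXiv:2405.03083.

Levrard, C. (2015): "Nonasymptotic bounds for vector quantization in Hilbert spaces," *Annals of Statistics*, 43.

Locatelli, A., M. Gutzeit, and A. Carpentier (2016): "An optimal algorithm for the thresholding bandit problem," *ICML*.

Montiel Olea, J. L., A. Velez, Z. Xu, H. Yu, and S. Zhang (2026): "Decision theory for the archetype discovery problem," arXiv:2606.15002.

Ohnishi, Y., and F. Li (2026): "The resolution of causal heterogeneity," arXiv:2607.17280.

Ouhamma, R., R. Degenne, P. Gaillard, and V. Perchet (2021): "Online sign identification: minimization of the number of errors in thresholding bandits," *NeurIPS*.

Perchet, V., P. Rigollet, S. Chassang, and E. Snowberg (2016): "Batched bandit problems," *Annals of Statistics*, 44.

Yang, J., Z. Zhong, and V. Y. F. Tan (2024): "Optimal clustering with bandit feedback," *Journal of Machine Learning Research*, 25.

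## A Proofs of Main Results

*Preliminaries.* We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and we omit the argument $\phi$ from $L$ and $V_K$ when it is clear. Since $(y-c_k)^2-(y-c_{k+1})^2=2\Delta_k(y-\tau_k)$, every element $c_l$ of a codebook satisfies
$$(y-c_l)^2-(y-q_c(y))^2=2\sum_k\Delta_k|y-\tau_k|\,\mathbf 1\{\tau_k\text{ lies between }y\text{ and }c_l\}.\tag{3}$$
Taking $l=1$ gives
$$F_c(y)=2c_1y-c_1^2+2\sum_k\Delta_k(y-\tau_k)_+.\tag{4}$$

### A.1 Proof of Lemma 1

*Part (a).* Translate all elements of $c$ by $s>0$ or by $-s$, and assign each cell to the nearest translated element. Both reports have loss at least $V_{|c|}=Q(c)-\mathcal E(c)$. By (4) and the identity $(z+s)_++(z-s)_+-2z_+=(s-|z|)_+$, their average loss is
$$Q(c)+s^2-\sum_k\Delta_k\sum_xp(x)\big(s-|\phi(x)-\tau_k|\big)_+.$$
Taking $s=2t$ bounds the left side of (a) by $4t+\mathcal E(c)/t$. This proves the claim for $t\ge\sqrt{\mathcal E(c)}$. For smaller $t$ it follows by monotonicity.

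*Part (b).* Let $|\cdot|_p$ be the $L^2(p)$ norm, $\Delta$ the smallest gap, and $f=q_c\circ\phi$. Let $\bar f$ replace each value of $f$ by the mean of $\phi$ on the corresponding group. Then $L(f)=L(\bar f)+|f-\bar f|_p^2$, so $|f-\bar f|_p^2\le\mathcal E(c)$.

Obtain $f'$ from $f$ by replacing the two closest elements of $c$ by their midpoint. Since $|f'-f|_p\le\Delta/2$,
$$V_{|c|-1}\le L(\bar f)+|f'-\bar f|_p^2\le L(f)+\Delta\sqrt{\mathcal E(c)}+\frac{\Delta^2}4=V_{|c|}+\Big(\sqrt{\mathcal E(c)}+\frac\Delta2\Big)^2.\qquad\square$$

We will use part (a) in an integrated form. Because $\omega(z)=\int_{|z|}^\infty\frac32(1+v)^{-5/2}dv$, it implies
$$H_c(t)\equiv\sum_k\Delta_k\sum_xp(x)\,\omega\Big(\frac{\phi(x)-\tau_k}t\Big)\le10\big(t+\sqrt{\mathcal E(c)}\big).\tag{5}$$

### A.2 Proof of Theorem 1

We construct a random variable $\xi\ge0$ with $\mathbb E\xi\le CT^{-1/2}$ such that
$$|\widehat Q(c)-Q(c)|\le\tfrac12\mathcal E(c)+\xi\quad\text{for all codebooks }c\text{ of all sizes}.\tag{6}$$
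We repeatedly use $\sum_k\Delta_k\le2$ and the inequality $\mathbf 1\{|z|\le\zeta\}\le(1+\zeta)^{3/2}\omega(z)$.

*Bias.* The expectations of the levels telescope, so $\mathbb E\widehat Q(c)=\mathbb E[\phi(X)^2-F_c(\phi(X)+\varepsilon)]$. Here $X\sim p$, and $\varepsilon$ is the mean of $2^{\bar\ell+1}$ errors from cell $X$. Note that
$$0\le(z+\varepsilon)_+-z_+-\varepsilon\mathbf 1\{z>0\}\le|\varepsilon|\mathbf 1\{|z|\le|\varepsilon|\}.$$
With $s=2^{-\bar\ell/2}$, equations (4) and (5) therefore give
$$|\mathbb E\widehat Q(c)-Q(c)|\le CsH_c(s)\le\tfrac14\mathcal E(c)+CT^{-1/2}.$$

*Level zero.* Let $U(\tau)=(\mathbb P_0-\mathbb E)(\bar Y-\tau)_+$. By (4), the centered contribution of this level is at most
$$|(\mathbb P_0-\mathbb E)Y'Y''|+2|(\mathbb P_0-\mathbb E)\bar Y|+4|U(-1)|+4\int_{-1}^1|U'(\tau)|\,d\tau$$
in absolute value, for every $c$. Each term involves centered averages of $M_0$ independent variables with bounded variance. The expectation is therefore at most $CT^{-1/2}$.

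*Higher levels.* Fix $\ell\ge1$, and write $s=s_\ell=2^{-\ell/2}$ and $M=M_\ell$. By (4), a draw at this level contributes $\sum_k\Delta_kh(\tau_k)$, where
$$h(\tau)=\big(\tfrac12|Y'-Y''|-|\bar Y-\tau|\big)_+.$$
Let $X$ be the cell drawn, and let $\zeta=\max\{|Y'-\phi(X)|,|Y''-\phi(X)|\}/s$. Given $X$, each moment of $\zeta$ is bounded by a universal constant. We have $h\le s\zeta$ and $|h'|\le1$, and both functions vanish unless $|\phi(X)-\tau|\le s\zeta$. Thus, for $q\in\{2,4\}$ and almost every $\tau$,
$$\mathbb E\,(h(\tau)/s)^q+\mathbb E|h'(\tau)|^q\le Cw(\tau),\qquad w(\tau)\equiv s+\sum_xp(x)\,\omega\Big(\frac{\phi(x)-\tau}s\Big).$$

Now let $U=(\mathbb P_\ell-\mathbb E)h$. Since $s\ge T^{-1/4}$, we have $Mw\ge Ms\ge Ts^{13/4}/50\ge1/50$. Expanding the fourth moment of a centered average gives
$$\mathbb E\,(U/s)^4+\mathbb E\,(U')^4\le C\big(w^2/M^2+w/M^3\big)\le Cw^2/M^2.$$
Also $|w'|\le3w/(2s)$. By Young's inequality,
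$$\big|(U^4/w^2)'\big|\le\big(6U^4/s+s^3(U')^4\big)/w^2.$$
The supremum of an absolutely continuous function on $[-1,1]$ is at most its average plus the integral of its absolute derivative. Hence $W_\ell\equiv\sup_{|\tau|\le1}|U(\tau)|/\sqrt{w(\tau)}$ satisfies
$$\|W_\ell\|_4\le Cs^{3/4}M^{-1/2}\le CT^{-1/2}s_\ell^{-3/8}.$$
By Cauchy–Schwarz and (5), for every $c$,
$$\Big|\sum_k\Delta_kU(\tau_k)\Big|\le W_\ell\sqrt{2(2s+H_c(s))}\le CW_\ell\big(\sqrt{s_\ell}+\mathcal E(c)^{1/4}\big).$$

We sum these bounds over $\ell$. First, $\mathbb E\sum_\ell W_\ell\sqrt{s_\ell}\le CT^{-1/2}\sum_\ell s_\ell^{1/8}\le CT^{-1/2}$. Second, $W=\sum_\ell W_\ell$ satisfies $\|W\|_4\le CT^{-1/2+3/32}\le CT^{-3/8}$. Young's inequality bounds $CW\mathcal E(c)^{1/4}$ by $\mathcal E(c)/4+C'W^{4/3}$, and $\mathbb EW^{4/3}\le CT^{-1/2}$. This proves (6).

*Conclusion.* The values of an oracle report are group means, so rounding them to the grid raises the loss by at most $T^{-1/2}$. Applying (6) to the rounded codebook gives $\widehat V_K\le V_K+\frac32T^{-1/2}+\xi$. Applying (6) to $\hat c_K$, and using $\mathcal E(\hat c_K)\le Q(\hat c_K)-V_K$, gives
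$$\widehat V_K\ge V_K+\tfrac12\big(Q(\hat c_K)-V_K\big)-\xi.$$
These two inequalities hold for every $K$, and together they prove the theorem. $\square$

### A.3 Proof of Theorem 2

#### Upper bound

If $I<256$, the regret is at most one, while $\mathcal R_r(\lambda_K)$ is bounded below because $\lambda_K\le1$. Assume that $I\ge256$, condition on the pilot, and write
$$\delta=Q(\hat c)-V_K\ge\mathcal E(\hat c).$$
Theorem 1 gives $\mathbb E\delta\le CT^{-1/2}$. If $|\hat c|=1$, the excess loss is $\delta$. We may therefore assume that $|\hat c|\ge2$.

*The budget.* The first wave uses at most $T/2$ observations. If wave $j+1$ is run, it uses at most
$$n+\frac{Ant_j}{\hat\Delta\,t_{j+1}^2}=n+\frac{2^{j+2-R}\,T}{16}.$$
The later waves therefore use at most $Rn+T/4\le T/2$ observations.

*The cost of wrong assignments.* Define $\bar Y_j(x)$ for all $j\le R$ as if the procedure never stopped early. These sequences are independent across cells. We have $t_1^2\ge8/I$ and $t_{j+1}\le t_j/2$, so Lemma 2 in Appendix B applies.

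Let $D_j=L(q_{\hat c}\circ\bar Y_j)-Q(\hat c)\ge0$, and let $z_{xk}=|\phi(x)-\tau_k|\ge d(\phi(x))$. By (3),
$$D_j\le2\sum_{x,k}p(x)\Delta_kz_{xk}\mathbf 1\{|\bar Y_j(x)-\phi(x)|\ge z_{xk}\}.$$
Minkowski's inequality, Lemma 2, and (5) give
$$\|D_j\|_2\le C\sum_{x,k}p(x)\Delta_kz_{xk}(1+z_{xk}/t_j)^{-3}\le Ct_jH_{\hat c}(t_j)\le Ct_j\big(t_j+\sqrt\delta\big).\tag{7}$$

*Early stopping.* If $t_j\ge\sqrt\delta$, then Lemma 2, (5), and the inequality $np(x)\ge1$ imply
$$\mathbb E\sum_x\omega_j(x)\le CnH_{\hat c}(t_j)/\hat\Delta\le C_1nt_j/\hat\Delta.$$
The universal constant $C_1\ge1$ does not depend on $A$. Fix $A=2C_1$. The $\omega_j(x)$ are independent and lie in $[0,1]$, and $\hat\Delta\le2$. By Chernoff's bound, the probability of stopping early after such a wave is at most $\exp(-nt_j/6)$.

Using (7) and Cauchy–Schwarz,
$$\mathbb ED_J\le C(t_R^2+\delta)+C\sum_{j<R:\ t_j<\sqrt\delta}t_j\sqrt\delta+C\sum_{j<R}t_j^2\exp(-nt_j/12).$$
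The tolerances at least halve at each step, so the first sum is at most $2\delta$ and the second is at most $C/n^2$. The second sum is empty unless $I\le n$, in which case $n^{-2}\le T^{-1/2}$. The conditional regret is thus at most $C(t_R^2+\delta+T^{-1/2})$.

*The final tolerance.* We have $t_R^2=(16A/I)\,\hat u^{1-\gamma_R}\le16A/I$. Moreover,
$$t_R^2\le C\,\mathcal R_r(\hat\Delta^2).\tag{8}$$
This is immediate if $\hat u\le1$. If $I>n$, it follows from $1/I\le T^{-1/2}$. In the remaining case $1<\hat u\le I$, and the choice of $R$ gives $\hat u^{\gamma_r-\gamma_R}\le4$.

Write $\lambda=\lambda_K(\phi)$. If $\delta<\lambda/16$, then $|\hat c|=K$, and Lemma 1(b) gives $\hat\Delta^2\ge\lambda$. By (8), $t_R^2\le C\mathcal R_r(\lambda)$. If $\delta\ge\lambda/16$, then either $\lambda I\le1$, so that $1/I\le2\mathcal R_r(\lambda)$, or else $1/I<16\delta$. In all cases $t_R^2\le C(\mathcal R_r(\lambda)+\delta)$. Averaging over the pilot proves (a).

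#### Lower bound

In this part, constants may depend on $K$.

*Nearly tied partitions.* The first construction is in the spirit of Bartlett, Linder, and Lugosi (1998). Let $D=1/(2K)$. Form $K$ groups of $\lfloor n/(K+1)\rfloor$ cells, each of weight $w\ge1/(2K)$. Under $\phi_0$, their effects are $-D,D,3D,\dots,(2K-3)D$. The remaining cells form a middle group, with weight $w_0\in[w,2w]$ and effect zero.

An oracle report pools exactly two of these $K+1$ groups. Pooling the middle group with either neighbor costs less than $wD^2$, and any other pair costs at least $2wD^2$. So there are two oracle reports $\bar\phi_\pm$. They take the values $\pm b$ on the middle group, where $b=Dw/(w+w_0)\ge D/3$.

Obtain $\phi_\pm$ by moving the middle effect to $\pm h$, where $h=D/(2\sqrt T)$. For every report $\bar\phi$ with at most $K$ values,
$$L(\bar\phi;\phi_+)+L(\bar\phi;\phi_-)=2L(\bar\phi;\phi_0)+2w_0h^2\ge2V_K(\phi_0)+2w_0h^2.$$
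On the other hand, $V_K(\phi_\pm)\le L(\bar\phi_\pm;\phi_\pm)=V_K(\phi_0)-2w_0bh+w_0h^2$. The two excess losses of $\bar\phi$ therefore sum to at least $4w_0bh$. Under any design, the Kullback–Leibler divergence between the two laws of the data is at most $2Th^2\le1/32$. By Pinsker's inequality, one of the two regrets is at least $T^{-1/2}/C$.

Both $\phi_+$ and $\phi_-$ belong to the class. Indeed, an oracle report with $K-1$ values pools at least two groups. Separating the group with the largest effect from such a pool lowers the loss by at least $(w/2)(D/2)^2\ge1/(64K^3)\ge\lambda$.

*Uncertain assignments.* The second construction uses known cells to hold the archetype values in place. Set
$$w=\frac1{2K},\qquad\eta=\frac w{54},\qquad\rho^2=\max\Big\{64K\lambda,\ \frac1{16K^2I}\Big\}\le\frac1{16K^2}.$$
Give $\lfloor\eta n\rfloor$ *free* cells independent effects that are uniform on $[-\rho,\rho]$. Divide the other cells among the $K$ *anchors* $-\rho/2,\ \rho/2$, and $4k\rho$ for $k=1,\dots,K-2$, with weight at least $w$ on each. Let $\bar\phi^0$ assign every cell to its nearest anchor, so that $L(\bar\phi^0)\le\eta\rho^2/4$.

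A report that has no value within $\rho/4$ of some anchor has loss at least $w\rho^2/16$. This includes every report with fewer than $K$ values. Hence $\lambda_K(\phi)\ge w\rho^2/32\ge\lambda$ for every realization of $\phi$.

Given a report $\bar\phi$, let $\sigma_x\in\{-1,1\}$ be the sign of $\bar\phi(x)$, with zero counted as positive. Call a free cell *wrong* if $\sigma_x$ differs from the sign of $\phi(x)$. Put
$$B=\frac1n\sum_{x\text{ wrong}}|\phi(x)|\le\eta\rho.$$
We claim that every report with at most $K$ values satisfies
$$L(\bar\phi)-L(\bar\phi^0)\ge\rho B-\Xi,\tag{9}$$
where $\Xi\ge0$ depends only on $\phi$ and $\mathbb E\Xi\le C/n$.

If some anchor has no reported value within $\rho/4$, the left side is at least $w\rho^2/32\ge\rho B$. Otherwise there is exactly one value near each anchor. Write the two central values as $\sigma\rho/2+h_\sigma$, for $\sigma=\pm1$ and $|h_\sigma|\le\rho/4$. The cells at the two central anchors contribute at least $w\sum_\sigma h_\sigma^2$ to the loss. All other values are at least $15\rho/4$, so a free cell has squared error at least $(\phi(x)-\sigma_x\rho/2-h_{\sigma_x})^2$. Expanding the squares,
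$$L(\bar\phi)-L(\bar\phi^0)\ge2\rho B+\sum_\sigma\big(wh_\sigma^2-2h_\sigma S_\sigma\big)\ge2\rho B-\frac1w\sum_\sigma S_\sigma^2,$$
where $S_\sigma=n^{-1}\sum_{x\text{ free}:\,\sigma_x=\sigma}(\phi(x)-\sigma\rho/2)$.

Let $S_\sigma^0$ be the same sum computed with the true signs. It is a sum of independent terms with mean zero, so $\mathbb E(S^0_\sigma)^2\le\rho^2/n$. If $v$ is the total weight of the wrong cells, then $|S_\sigma|\le|S^0_\sigma|+3\rho v/2$. Define
$$\zeta=\sup_{t>0}\Big(\frac1n\#\{x\text{ free}:|\phi(x)|\le t\}-\frac{\eta t}\rho\Big)_+.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\zeta^2\le C/n$. For every $t>0$ we have $v\le\eta t/\rho+\zeta+B/t$, and therefore $v\le2\sqrt{\eta B/\rho}+\zeta$. It follows that
$$\frac1w\sum_\sigma S_\sigma^2\le\frac{54\eta}w\,\rho B+\frac3w\sum_\sigma\Big((S_\sigma^0)^2+\frac94\rho^2\zeta^2\Big).$$
Since $54\eta=w$, this proves (9).

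Now choose one free cell uniformly at random, and regard the effects and errors of all other cells as external randomization. The procedure then becomes an $r$-wave policy for a single cell. Its expected sample size is at most $T/\lfloor\eta n\rfloor\le CI$. Lemma 3(c) in Appendix B gives $\mathbb EB\ge\rho(1+\rho^2I)^{-\gamma_r}/C$. Since $\rho^2$ is of order $\lambda+1/I$, inequality (9) shows that the worst-case regret is at least
$$\frac1{CI}(1+\lambda I)^{1-\gamma_r}-\frac Cn.$$

*Conclusion.* If $I>n$, then $\mathcal R_r(\lambda)\le2T^{-1/2}$, and the first construction suffices. If $I\le n$, then $1/n\le T^{-1/2}$. By the first construction, the term $C/n$ is then at most a constant times the worst-case regret. Combining the two bounds proves (b). $\square$

### A.4 Proof of Theorem 3

*Preliminaries.* Here constants may depend on $G$, $K$, and $r$. Write $\gamma=\gamma_r$ and $\Gamma=\Gamma_r(G)$. Let $V$ be the optimal $K$-means loss of $G$. The uniform law of large numbers gives $\mathbb EV_K(\phi)\to V$. Since $G$ has infinite support, every optimal $K$-tuple has distinct elements. Hence $\mathcal C(G)$ is compact, and its cuts lie in $(-1,1)$. We may restrict reports to $[-1,1]$.

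A *policy* samples a single cell with effect $\theta\sim G$ in $r$ waves, and then selects an element $\hat\theta$ of a fixed codebook with at most $K$ elements. Let $N_j$ be its cumulative sample size after wave $j$.

*Step 1: A limiting problem.* Fix $c\in\mathcal C(G)$. For each cut $k$, let $\mathbb E_k$ be the expectation under some law of $(X_j,Z_j)_{j\le r}$ in which $X_j\in(0,\infty)$, and $Z_j$ is standard normal and independent of $X_j$. Write $\mathbb M=\sum_kg(\tau_k)\mathbb E_k$, with $\Delta=\Delta_k$ in the $k$-th term. Suppose that
$$\mathbb E_kX_1\le m_1\ \text{ for all }k,\qquad \mathbb M\Big[\frac{X_j}{\sqrt{X_{j-1}}\,\psi(Z_{j-1})}\Big]\le m_j\ \text{ for }2\le j\le r.\tag{10}$$
We show that
$$\mathbb M[\Delta/X_r]\ge\Gamma\cdot(m_1+\dots+m_r)^{-\gamma}.\tag{11}$$

With $i=r-j$, let $R_j=\mathbb M[\Delta^{\alpha_i}X_j^{-b_i}]$, so that $R_r=\mathbb M[\Delta/X_r]$. The exponents satisfy $a_ib_i=1-a_i=2b_{i+1}$ and $a_i\alpha_i=\alpha_{i+1}$. For $j\ge2$, Hölder's inequality gives
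$$R_j^{a_i}m_j^{1-a_i}\ge\mathbb M\big[\Delta^{\alpha_{i+1}}X_{j-1}^{-b_{i+1}}\psi(Z_{j-1})^{a_i-1}\big]=R_{j-1}\int\psi^{a_i}.$$
Raising this to the power $1/\alpha_{i+1}=3-2^{-i}$,
$$R_j^{1/\alpha_i}\ge R_{j-1}^{1/\alpha_{i+1}}\Big(\int\psi^{a_i}\Big)^{3-2^{-i}}m_j^{-2^{j-r}}.$$
By Jensen's inequality, $R_1\ge m_1^{-b_{r-1}}\sum_kg(\tau_k)\Delta_k^\alpha$. For a given sum of the $m_j$, the product $\prod_jm_j^{-2^{j-r}}$ is smallest when the $m_j$ are proportional to the $m_j^*$. This proves (11).

Equality holds when $c$ attains the minimum in $\Gamma$, the $Z_j$ are independent, $m_j=m_j^*$, and
$$X_1=m_1^*,\qquad X_j=A_j\big\{\Delta^{\alpha_i}\sqrt{X_{j-1}}\,\psi(Z_{j-1})\big\}^{a_i},\qquad A_j=\frac{m_j^*}{R_{j-1}\int\psi^{a_i}}.\tag{12}$$
Indeed, the two functions in each use of Hölder's inequality are then proportional, and (10) holds with equality.

*Step 2: A lower bound for one cell.* Put a price $\mu=\gamma\Gamma I^{-\gamma-1}$ on each observation, and define
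$$\mathcal J(I)=\inf\ \mathbb E\big[(\theta-\hat\theta)^2+\mu N_r\big]-V,$$
where the infimum is over codebooks and policies. We show that
$$\liminf_{I\to\infty}I^\gamma\mathcal J(I)\ge(1+\gamma)\Gamma.\tag{13}$$

Suppose the left side is finite. Take a sequence of values of $I$ that attains it, with codebooks and policies within $o(I^{-\gamma})$ of the infimum. The excess loss $\mathbb E(\theta-\hat\theta)^2-V$ has two nonnegative parts: the excess loss of the codebook, and the expectation $D$ of (3). Both are $O(I^{-\gamma})$, and $\mathbb EN_r=O(I)$. Along a subsequence, the codebooks converge to some $c\in\mathcal C(G)$, and $\mathbb E[N_j-N_{j-1}]/I\to m_j<\infty$. Choose a fixed $\rho>0$ such that the intervals $[\tau_k-\rho,\tau_k+\rho]$ are eventually disjoint and contained in $[-1,1]$.

Consider the law of the data when $\theta=\tau_k$, and let $\nu_j=1+\rho^2N_j$. Since $g$ is bounded below, Lemma 3(a) gives $\nu_j/\sqrt{\nu_{j-1}}=O_P(I)$. By forward induction, $\nu_j=O_P(I^{\gamma_j})$. Since $D=O(I^{-\gamma})$, Lemma 3(b) gives $\limsup P(\nu_r\le\epsilon I^\gamma)^2\le C\epsilon$ for each $\epsilon>0$. Thus $1/\nu_r=O_P(I^{-\gamma})$. Backward induction, using $1/\nu_{j-1}=O_P(I^2)/\nu_j^2$, gives $1/\nu_j=O_P(I^{-\gamma_j})$. It follows that $N_j/I^{\gamma_j}$ is tight in $(0,\infty)$ for each $j\ge1$, and that $N_{j-1}/N_j\to0$ in probability.

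Let $S_j$ be the sum of $Y-\tau_k$ over the first $j$ waves. Then $S_j/\sqrt{N_j}$ differs by $o_P(1)$ from the standardized sum over wave $j$ alone. Whenever that wave is nonempty, the latter is standard normal given the past, which determines $N_j$. Along a further subsequence, for every $k$,
$$\big(N_j/I^{\gamma_j},\ S_j/\sqrt{N_j}\big)_{j\le r}\ \Rightarrow\ (X_j,Z_j)_{j\le r},$$
and the limit is a law of the kind considered in Step 1.

The likelihood ratio of $\theta=\tau_k+h$ against $\theta=\tau_k$ after wave $j$ is $\Lambda_j(h)=\exp(hS_j-h^2N_j/2)$. For $j\ge2$, the size of wave $j$ is known after wave $j-1$, so
$$\mathbb E[N_j-N_{j-1}]\ge\sum_k\mathbb E_{\tau_k}\Big[(N_j-N_{j-1})\int_{-\rho}^\rho g(\tau_k+h)\Lambda_{j-1}(h)\,dh\Big].$$
Substitute $h=v/\sqrt{N_{j-1}}$, and note that $\int\exp(vz-v^2/2)\,dv=1/\psi(z)$. Dividing by $I$ and applying Fatou's lemma for weak convergence gives the second part of (10). The first part holds because the law of $N_1$ does not depend on $\theta$.

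Next, on whichever side of $\tau_k$ the policy places $\hat\theta$, it errs for all $\theta$ on the other side. By (3),
$$D\ge\sum_k2\Delta_k\,\mathbb E_{\tau_k}\Big[\min_{\pm}\int_0^\rho h\,g(\tau_k\pm h)\Lambda_r(\pm h)\,dh\Big].$$
For a standard normal $Z$,
$$\mathbb E\int_0^\infty v\exp(-v|Z|-v^2/2)\,dv=\int_0^\infty2v\,\Psi(-v)\,dv=\tfrac12.$$
The substitution $h=v/\sqrt{N_r}$ and Fatou's lemma now give $\liminf I^\gamma D\ge\mathbb M[\Delta/X_r]$. Let $m=\sum_jm_j$. By (11), the left side of (13) is at least $\Gamma(m^{-\gamma}+\gamma m)\ge(1+\gamma)\Gamma$.

*Step 3: From one cell to many.* A procedure may use the data of one cell to sample another, and it chooses its codebook after seeing all the data. We show that neither possibility helps as $n\to\infty$ with $I$ fixed.

Round the reported values to multiples of $1/n$. This changes the loss by at most $4/n$. The rounded report consists of one of at most $(2n+1)^K$ tuples $\hat c$, together with a label $k_x$ for each cell. For a fixed tuple $c$, put
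$$\ell_x(c)=(\phi(x)-c_{k_x})^2+\mu N_r(x).$$

Fix $\epsilon>0$. Let $\mathcal U_j(x)$ be the supremum of the conditional expectation of $\exp(-\epsilon\ell_x(c))$ over all single-cell continuations, given the first $j$ waves of cell $x$. The likelihood factors across cells. Hence, given all past data, the effects are independent, and the posterior of each depends only on its own observations. The observations in the next wave are also conditionally independent across cells. By the Bellman equation, $\prod_x\mathcal U_j(x)$ is a supermartingale in $j$. Therefore
$$\mathbb E\exp\Big(-\epsilon\sum_x\ell_x(c)\Big)\le\Big(\sup_{\text{policies}}\mathbb E\exp(-\epsilon\ell(c))\Big)^n.$$

The squared error is at most 4, so a policy does not increase $\ell$ by stopping before any wave that costs more than 4. We may thus restrict the supremum to policies with $0\le\ell\le4(r+1)$. Hoeffding's lemma then bounds it by $\exp\{-\epsilon(V+\mathcal J(I))+C\epsilon^2\}$. Summing over tuples and applying Jensen's inequality,
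$$\frac1n\mathbb E\sum_x\ell_x(\hat c)\ge V+\mathcal J(I)-C\epsilon-\frac{K\log(2n+1)}{\epsilon n}.$$
The left side is at most $\mathbb EL+4/n+\mu I$. Taking $\epsilon=n^{-1/2}$ gives $\liminf_n\mathcal B_r(n,I)\ge\mathcal J(I)-\mu I$. Together with (13), this proves the lower bound.

*Step 4: Attaining the bound.* Take a codebook $c$ that attains the minimum in $\Gamma$, and fix $\epsilon>0$ and $M<\infty$. Our policy runs two schemes side by side, on separate observations.

The *main scheme* collects $N^{(j)}=\lceil X_jI^{\gamma_j}\rceil$ observations in wave $j$. Here $X_j$ is computed from (12), with $Z_j=\sqrt{N^{(j)}}(\bar Y_j-\tau_k)$, and $\tau_k$ is the cut nearest to $\bar Y_1$. The scheme quits if $|Z_j|>M$ for some $j<r$. Until it quits, every $X_j$ lies in a compact subset of $(0,\infty)$ that does not depend on $I$.

The *safeguard* starts with $\lceil\epsilon I\rceil$ observations and follows (1) with $t_j=(\epsilon I)^{-\gamma_j/2}$. By Lemma 2 and the boundedness of $g$, its expected sample size is at most $r+C\epsilon I$. The policy applies $q_c$ to the last mean of the main scheme, unless that scheme has quit. In that case it uses the last mean of the safeguard.

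Consider the expected size of wave $j+1$ of the main scheme on the event that cut $k$ is selected. Substitute $\theta=\tau_k+vI^{-\gamma_j/2}$. For fixed $v$, cut $k$ is selected with probability tending to one. In the limit, $Z_1,\dots,Z_{j-1}$ are independent standard normals, and $Z_j$ is conditionally $N(v\sqrt{X_j},1)$. The probability of reaching wave $j+1$ has Gaussian tails in $v$, uniformly in $I$, so dominated convergence applies. Since $\int\psi(z-v\sqrt{X_j})\,dv=X_j^{-1/2}$, the limit of this expected size divided by $I$ is at most
$$g(\tau_k)\,\mathbb E_k\Big[\frac{X_{j+1}}{\sqrt{X_j}\,\psi(Z_j)}\Big].$$
Summing over $k$ and $j$ and adding the first wave, the main scheme uses at most $(1+o(1))I$ observations on average.

For the $k$-th term of (3), substitute $\theta=\tau_k+vI^{-\gamma/2}$. When the main scheme does not quit, the same argument bounds the limit of $I^\gamma$ times its contribution by
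$$2\Delta_kg(\tau_k)\int|v|\,\mathbb E_k\Psi\big(-|v|\sqrt{X_r}\big)\,dv=g(\tau_k)\,\mathbb E_k[\Delta_k/X_r].$$
These terms sum to $\Gamma$. For fixed $v$, the limiting probability of quitting is at most $2r\Psi(-M)$. Given $\theta$, the safeguard is independent of this event. By Lemma 2, it falls on the wrong side of $\tau_k$ with probability at most $C(1+\epsilon^{\gamma/2}|v|)^{-6}$. Dominated convergence gives
$$\limsup_{I\to\infty}I^\gamma\big(\mathbb E(\theta-\hat\theta)^2-V\big)\le\Gamma+C\epsilon^{-\gamma}\Psi(-M).$$

Finally, apply this policy independently in every cell, with $I/(1+C'\epsilon)$ in place of $I$ and $C'$ large enough. For large $I$, its expected sample size is strictly less than $I$. If a wave would exceed the total budget, stop and report zero. By the law of large numbers, the probability of this event vanishes as $n\to\infty$. Letting $n\to\infty$, $I\to\infty$, $M\to\infty$, and $\epsilon\to0$, in this order, proves the upper bound. $\square$

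### A.5 Proof of Theorem 4

*Upper bound.* Redefine
$$\delta=Q(\hat c)+\lambda|\hat c|-\min_K\{V_K+\lambda K\}\ge\mathcal E(\hat c).$$
This is at most three times the supremum in Theorem 1, so $\mathbb E\delta\le CT^{-1/2}$. If $k=|\hat c|\ge2$, then $V_{k-1}+\lambda(k-1)\ge V_k+\lambda k-\delta$, which says that $\lambda_k(\phi)\ge\lambda-\delta$. When $\delta<\lambda/16$, Lemma 1(b) again gives $\hat\Delta^2\ge\lambda$. The proof of Theorem 2(a) now applies without further change.

*Lower bound.* Constants may now depend on $\lambda$. Use the second construction of Appendix A.3 with $K=2$ and $\rho^2=16\lambda\le1$. There are only two anchors, so all effects lie in $[-1,1]$. For reports with exactly two values, (9) bounds the priced loss relative to that of $\bar\phi^0$.

A constant report has loss at least $\rho^2/8$ and saves $\lambda$. A report with three or more values pays at least $\lambda$ extra. In either case the priced loss exceeds that of $\bar\phi^0$ by at least $\rho^2/16-\eta\rho^2/4\ge\rho B$. Thus (9) holds for the priced loss of every report, and the minimax regret is at least $I^{-\gamma_r}/C-C/n$.

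Next, split the cells into two groups with weights in $[1/3,2/3]$. Let $\phi_0$ be constant on each group, with mean zero and variance $\lambda$. Then $\max_x\phi_0(x)^2\le2\lambda$, and the smallest priced loss at $\phi_0$ is $2\lambda$. Let $\phi_\pm=(1\pm h)\phi_0$, where $h=T^{-1/2}$.

The priced losses of any report at $\phi_+$ and $\phi_-$ sum to at least $4\lambda+2h^2\lambda$. The oracle pays at most $2\lambda$ at $\phi_+$, and at most $\lambda+(1-h)^2\lambda$ at $\phi_-$. The two excess losses therefore sum to at least $2h\lambda$. The Kullback–Leibler divergence is at most $4\lambda\le1/4$, so the minimax regret is at least $T^{-1/2}/C$. The two bounds combine as in Appendix A.3. $\square$

## B Additional Derivations

### B.1 Accuracy of the sampling rule

**Lemma 2.** *Fix a nonempty finite set of cuts and tolerances $t_1\ge t_2\ge\dots>0$. Suppose that a cell with effect $\theta$ receives at least $t_1^{-2}$ observations in the first wave and is then sampled according to (1). For every $j$ and every $z\ge d(\theta)/2$,*
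$$P\big(|\bar Y_j-\theta|\ge z\big)\le C(1+z/t_j)^{-6},\qquad \mathbb E\,\omega\big(d(\bar Y_j)/t_j\big)\le C\,\omega\big(d(\theta)/t_j\big).$$

*Proof.* Write $d=d(\theta)$ and $\varepsilon_j=\bar Y_j-\theta$. The mean of $N$ errors has $L^{24}$ norm at most $C_0/\sqrt N$, for a universal $C_0$. Choose a universal $C_*$ such that $C_0(1+C_*)^{3/4}\le C_*$. We prove by induction that
$$\|\varepsilon_j\|_{24}\le C_*\,t_j(1+d/t_j)^{3/4}.\tag{14}$$
This holds for $j=1$. For the inductive step, condition on the first $j$ waves and use $d(\bar Y_j)\le d+|\varepsilon_j|$. By Jensen's and Minkowski's inequalities,
$$\|\varepsilon_{j+1}\|_{24}\le C_0\,t_{j+1}\Big(1+\frac{d+\|\varepsilon_j\|_{24}}{t_j}\Big)^{3/4}\le C_0(1+C_*)^{3/4}\,t_{j+1}(1+d/t_j)^{3/4}.$$
Since $t_{j+1}\le t_j$, this gives (14) for $j+1$.

For $z\ge\max\{d/2,t_j\}$, the right side of (14) is at most $Cz(t_j/z)^{1/4}$. Markov's inequality then gives the first claim, which is trivial for $z<t_j$. For the second claim, note that $d(\bar Y_j)\ge d/2$ unless $|\varepsilon_j|\ge d/2$, and apply the first. $\square$

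### B.2 Limits on learning a sign in $r$ waves

Consider a possibly randomized policy that draws $N(\theta,1)$ observations in $r$ waves and then guesses the sign of $\theta$. Let $0=N_0\le N_1\le\dots\le N_r<\infty$ be its cumulative sample sizes. Fix $\rho>0$, and let $\bar{\mathbb E}$ denote the expectation when $\theta$ is uniform on $[-\rho,\rho]$. Define
$$\nu_j=1+\rho^2N_j,\qquad \bar\nu=\bar{\mathbb E}\,\nu_r,\qquad \mathcal L=\bar{\mathbb E}\big[|\theta|\,\mathbf 1\{\text{the guess is wrong}\}\big].$$

**Lemma 3.** *Let $P_0$ and $\mathbb E_0$ refer to $\theta=0$. Then:*

*(a) $\mathbb E_0[\nu_j/\sqrt{\nu_{j-1}}]\le2\bar\nu$ for $1\le j\le r$;*

*(b) $\mathcal L\ge\rho\,P_0(\nu_r\le\nu)^2/(44\nu)$ for every $\nu\ge1$;*

*(c) $\mathcal L\ge\rho\,\bar\nu^{-\gamma_r}/C$.*

*Proof.* Let $S_j$ be the sum of the observations in the first $j$ waves. Their likelihood ratio against $P_0$ is $\Lambda_j(\theta)=\exp(\theta S_j-\theta^2N_j/2)$.

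*Part (a).* The average of $\Lambda_j$ over the prior is
$$\int_0^1\cosh(\rho vS_j)\exp(-v^2\rho^2N_j/2)\,dv\ge\frac{1}{\sqrt{e\,\nu_j}}.$$
Since $\nu_j$ is known after wave $j-1$, we get $\bar\nu\ge\bar{\mathbb E}\nu_j\ge e^{-1/2}\,\mathbb E_0[\nu_j/\sqrt{\nu_{j-1}}]$.

*Part (b).* Let $\pi=P_0(\nu_r\le\nu)$. For one of the two signs, the event $E$ that $\nu_r\le\nu$ and this sign is guessed has $P_0(E)\ge\pi/2$. If $|\theta|\le\rho/\sqrt\nu$, then $1/\Lambda_r(\theta)\le e\,\Lambda_r(-\theta)$ on $E$. By Cauchy–Schwarz,
$$P_0(E)^2\le P_\theta(E)\,\mathbb E_0\big[\mathbf 1_E/\Lambda_r(\theta)\big]\le e\,P_\theta(E).$$
Integrating over such $\theta$ of the opposite sign gives $\mathcal L\ge\frac{\rho}{4\nu}\cdot\frac{\pi^2}{4e}$.

*Part (c).* Since $\nu_0=1$,
$$\nu_r=\prod_{j=1}^r\big(\nu_j/\sqrt{\nu_{j-1}}\big)^{2^{j-r}},$$
and the exponents sum to $\gamma_r$. Hölder's inequality and (a) give $\mathbb E_0\,\nu_r^{1/\gamma_r}\le2\bar\nu$. By Markov's inequality, $P_0(\nu_r\le(4\bar\nu)^{\gamma_r})\ge1/2$. Now apply (b) with $\nu=(4\bar\nu)^{\gamma_r}$, and use $\gamma_r\le2$. $\square$
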